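# Data-Driven Estimation of Density Derivatives over All Kernels of Bounded $L^1$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a derivative of order $d$ of a density on the torus, assuming that both are bounded by a known constant. This setting includes compactly supported densities on the line, for which Cao and Zeng selected among $O(\ln n)$ resolution levels at the price of a factor $\sqrt{\ln n}$. For $d\ge1$ we show that, at the same price, one estimator competes in every $L^p$, $1<p\le\infty$, with all convolution kernels whose $L^1$-norm is at most a given constant. The proof uses Freiman's theorem to count the possible large spectra of such kernels. The estimator attains the exact minimax order on Besov balls, and on larger classes in which the approximating kernels may depend on the density. We also settle the optimality question of Cao and Zeng for $s\le1/r$ and correct their rate at the critical exponent.

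**Keywords** Density derivative · Data-driven · Kernel selection · Oracle inequality · Besov space · Freiman's theorem

**Mathematics Subject Classification** 62G07 · 62G20 · 11B30

## 1 Introduction

Derivatives of a density locate its modes, ridges and inflection points. Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb T^D=(\mathbb R/\mathbb Z)^D$, and let $\partial$ be a fixed partial derivative of order $d\ge0$. Our target is $g:=\partial f$.

Donoho et al. [7] and Delyon and Juditsky [5] studied the $L^p$-risk on Besov balls for $d=0$. Derivatives were treated by Liu and Wang [19], Lepski [17], and Durastanti and Turchi [8]. Following Goldenshluger and Lepski [11], Cao and Zeng [3] chose a wavelet resolution level from the data. For $D=1$ they proved an oracle inequality and deduced rates on $B^{s+d}_{r,q}$ [3, Theorem 1.4]. They left open whether these rates are optimal for $s\le1/r$.

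An oracle inequality is only as strong as its family of competitors. The kernel selection results in [6, 9–11] concern families that have finitely many parameters or satisfy a complexity condition. Each structure to be exploited must therefore be built into the family in advance. In $L^2$ one can avoid this by thresholding Fourier coefficients, but that argument rests on Parseval's identity. For Gaussian signals, Juditsky and Nemirovski [16] and Harchaoui et al. [14] compete pointwise with an arbitrary convolution filter. Their price is polynomial in the normalized $\ell^2$-norm of the filter.

We show that a bound on the $L^1$-norm, which the Goldenshluger–Lepski method needs in any case, suffices by itself when $d\ge1$. Choosing among all such kernels costs no more, in order, than the choice of a level in [3]. To our knowledge this is new. It extends [3, Theorem 1.4] to larger classes, with matching lower bounds.

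### 1.1 Kernels and Function Spaces

Fix $M>1$, $A\ge3^D$, $\kappa\ge1$ and an integer $b\ge1$. Put
$$\nu:=d+D/2,\qquad \varepsilon_n:=\sqrt{\ln n/n}.$$
Let $\mathcal F(M)$ be the set of densities with $\|f\|_\infty\vee\|g\|_\infty\le M$. Throughout, $n$ is sufficiently large. Constants in $\lesssim,\gtrsim,\sim$ do not depend on $n$, $f$ or the kernel. The symbol $|E|$ denotes measure or cardinality.

A *kernel* is a real function $K\in L^1(\mathbb T^D)$, and $c_k(K)$ denotes its Fourier coefficients. No shape, symmetry or moment condition is imposed. Define
$$v(K):=1\vee\Big(\sum_k(2\pi|k|)^{2d}|c_k(K)|^2\Big)^{1/2},\qquad w(K):=(1\vee\deg K)^d .$$
Here $\deg K:=\sup\{|k|_\infty:c_k(K)\neq0\}$ may be infinite, and $w=1$ when $d=0$. For $D=1$ we have $v(K)=1\vee\|K^{(d)}\|_2$.

The estimator $n^{-1}\sum_i\partial K(x-X_i)$ has standard deviation at most $v(K)\sqrt{M/n}$ and bias
$$e_K:=K*g-g .$$
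Our competitors are
$$\mathcal K_n:=\{K:\ \|K\|_1\le A,\ v(K)\le\varepsilon_n^{-1},\ \|\nabla K\|_1\le n^b\}.$$
The second condition corresponds to the highest level used in [3]. For $d\ge1$ it implies the third, since $\|\nabla K\|_1\le v(K)$.

For $s,R>0$ and $r,q\in[1,\infty]$, define
$$E_j(f)_r:=\inf\{\|e_K\|_r:\ \|K\|_1\le A,\ v(K)\le2^{j\nu},\ \|\nabla K\|_1\le4^{j\nu b}\},\quad j\ge0,\tag{1.1}$$
$$\mathcal A^s_{r,q}(R):=\{f\in\mathcal F(M):\ \|(2^{js}E_j(f)_r)_j\|_{l^q}\le R\},$$
$$\mathcal B^s_{r,q}(R):=\{f\in\mathcal F(M):\ \|f-1\|_{B^{s+d}_{r,q}}\le R\}.$$

Let $V_j$ be the product de la Vallée Poussin kernel that reproduces degree $2^j$. It satisfies $\|V_j\|_1\le3^D$, $\deg V_j\le2^{j+1}$, $v(V_j)\lesssim2^{j\nu}$ and $\|\nabla V_j\|_1\lesssim2^j$. On $\mathcal B^s_{r,q}(R)$ we have $\|(2^{js}\|e_{V_j}\|_r)_j\|_{l^q}\lesssim R$; see [21]. In (1.1), take $V_{j-j'}$ for a suitable fixed $j'$, and take $K=1$ when $j<j'$. This gives
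$$\mathcal B^s_{r,q}(R)\subset\mathcal A^s_{r,q}(CR),\quad\text{using kernels of degree at most }2^j.\tag{1.2}$$

### 1.2 Our Results

Let $N:=n^{b+1}$ and $Q:=\{-N,\dots,N\}^D$. Let $\mathcal H$ be the finite set of kernels $K$ such that

- the spectrum of $K$ lies in $Q$, and its coefficients lie in $(2n|Q|)^{-1}(\mathbb Z+i\mathbb Z)$;
- $\|K\|_1\le3A$ and $v(K)\le2\varepsilon_n^{-1}$.

Writing $K^{*m}$ for the $m$-fold convolution, put
$$\widehat g_K(x):=\frac1n\sum_{i=1}^n\partial K^{*m}(x-X_i),\qquad \zeta_K:=\widehat g_K-K^{*m}*g.$$
For integers $\ell\ge4$, put
$$\tau_\ell(K):=\frac{v(K)}{\sqrt n}\min\Big\{\sqrt{\ln n},\ \sqrt\ell+\sqrt{\ln n}\Big(\frac{w(K)}{v(K)}\Big)^{2/\ell}\Big\}.$$
The family $\mathcal H$ is far too large for a direct union bound. Its stochastic errors can nevertheless be controlled simultaneously.

**Theorem 1.1** *There are an absolute integer $m$ and a constant $\lambda=\lambda(A,M,\kappa,b,d,D)$ with the following property. For each $f\in\mathcal F(M)$ there is an event $\Omega$, of probability at least $1-n^{-\kappa}$, on which*
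$$\|\zeta_K\|_\ell\le\lambda\tau_\ell(K)\quad\text{and}\quad\|\zeta_K\|_\infty\le\lambda v(K)\varepsilon_n\qquad\text{for all }K\in\mathcal H,\ \ell\ge4 .$$

Fix these $m$ and $\lambda$. Put $a_0:=(3A)^m$ and $\gamma:=ma_0^2+(a_0+1)\lambda$. For $u>0$ define
$$\Psi_u(h):=\int\Big(\frac{|h|}u-1\Big)_+dx,\qquad \pi_u(K):=\inf_{\ell\ge4}\Big(\frac{\tau_\ell(K)}u\Big)^\ell .$$
Note that $\pi_u(K)=0$ when $u>v(K)\varepsilon_n$.

The estimator is built in two steps. First, for each height $u\in\mathcal U:=\{2^{-i}:0\le i\le\log_2n\}$, select a kernel by
$$\widehat R_u(K):=\max_{L\in\mathcal H}\big[\Psi_{\gamma u}(K^{*m}*\widehat g_L-\widehat g_L)-\pi_u(L)\big]_+,$$
$$\widehat K_u:=\operatorname*{argmin}_{K\in\mathcal H}\big[\widehat R_u(K)+\pi_u(K)\big],\tag{1.3}$$
breaking ties in a fixed order. Write $\widetilde g_u:=\widehat g_{\widehat K_u}$. Second, select a height at each point:
$$\widehat u(x):=\min\{u\in\mathcal U:\ |\widetilde g_u(x)-\widetilde g_{u'}(x)|\le12\gamma u'\text{ for all }u'\in\mathcal U,\ u'\ge u\}.\tag{1.4}$$
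The estimator $\widehat g(x)$ is the projection of $\widetilde g_{\widehat u(x)}(x)$ onto $[-M,M]$.

**Theorem 1.2** *There is a constant $C_0$ such that, for $f\in\mathcal F(M)$ and on $\Omega$,*
$$|\{x:|\widehat g(x)-g(x)|>C_0u\}|\le6\big[\Psi_u(e_K)+\pi_u(K)\big]\qquad\text{for all }u>0,\ K\in\mathcal K_n .$$

A different kernel may be used at each height $u$. This is what gives nonlinear rates. Using one kernel at all heights gives the following.

**Theorem 1.3** *Let $f\in\mathcal F(M)$. The following hold on $\Omega$.*

(i) *If $d\ge1$ and $1<p\le\infty$, then*
$$\|\widehat g-g\|_p\lesssim\inf_{\|K\|_1\le A}\Big\{\|K*g-g\|_p+v(K)\sqrt{\frac{\ln n}n}\Big\}.$$

(ii) *If $d=0$ and $1<p<\infty$, then for some $c(p)$,*
$$\|\widehat g-f\|_p\lesssim\inf_{K\in\mathcal K_n}\Big\{\|K*f-f\|_p+\frac{\|K\|_2}{\sqrt n}\Big\}+\frac{(\ln n)^{c(p)}}{\sqrt n}.$$

To state the rates, put $p_*:=r+\frac{2sr}{2d+D}$ and
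$$\theta:=\begin{cases}\dfrac{s}{2s+2d+D},&p\le p_*,\\[2mm] \dfrac{sr}{(2d+D)p},&p>p_*,\ s\le D/r,\\[2mm] \dfrac{s-D/r+D/p}{2(s-D/r)+2d+D},&p>p_*,\ s>D/r.\end{cases}$$

**Theorem 1.4** *Let $s,R>0$, $r,q\in[1,\infty]$ and $1\le p\le\kappa$. Let $\mathcal C$ be $\mathcal A^s_{r,q}(R)$ or $\mathcal B^s_{r,q}(R)$. Then*
$$\sup_{f\in\mathcal C}\mathbb E\|\widehat g-g\|_p^p\ \sim\ \inf_{\bar g}\sup_{f\in\mathcal C}\mathbb E\|\bar g-g\|_p^p\ \sim\ \psi_n,$$
*where the infimum runs over all estimators and*
$$\psi_n:=\begin{cases}n^{-\theta p},&p<p_*,\text{ and }d=0\text{ or }\mathcal C=\mathcal B^s_{r,q}(R),\\ (\ln n/n)^{\theta p},&p<p_*,\ d\ge1,\ \mathcal C=\mathcal A^s_{r,q}(R),\\ (\ln n/n)^{\theta p}(\ln n)^{(1-r/q)_+},&p=p_*,\\ (\ln n/n)^{\theta p},&p>p_*.\end{cases}$$

**Remark 1.1** After rescaling $[-T,T]$ to $[-\frac14,\frac14]$, the class in [3, Theorem 1.4] lies in a ball $\mathcal B^s_{r,q}(R)$ with $D=1$. Our Besov lower bounds also hold on that class when its radius is large enough; see the note after Proposition 2.3. This answers the question in [3, Remark 1.4].

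- For $p>p_*$ their rate is exact, including when $s\le1/r$.
- For $p<p_*$ its logarithm can be removed.
- For $p=p_*$ it is exact if $q\le r$. If $q>r$, it needs the extra factor $(\ln n)^{1-r/q}$. The geometric sum in [3, (3.12)] has ratio one at $p=p_*$. A corresponding factor appears in the upper bound of [11] for $d=0$, $q=\infty$.

**Remark 1.2** Two examples show how much larger $\mathcal A^s_{r,q}$ is than a Besov ball.

(a) Let $D=1$, $d\ge1$ and $\omega\in\mathbb N$. For small $c$, all the densities $1+c\,\omega^{-d-sd/\nu}\cos2\pi\omega x$ lie in $\mathcal A^s_{r,q}(R)$, because the kernel $2\cos2\pi\omega x$ has no bias. Their $d$-th derivatives are unbounded in every Besov space of smoothness greater than $\frac{2d}{2d+1}s$.

(b) Let $f=1+\sum_{l\le L}h_l(k_l\cdot x)\in\mathcal F(M)$. Suppose that the directions $k_l\in\mathbb Z^D\setminus\{0\}$ are bounded but unknown, that the $h_l$ are bounded in $B^{\sigma+d}_{r,\infty}(\mathbb T)$, and that $A\ge4^L$. With $\delta$ the Dirac mass and $V_i$ univariate, put $K_l(x)=V_i(k_l\cdot x)$ and
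$$K=\delta-(\delta-K_1)*\dots*(\delta-K_L).$$
Then $\|K\|_1\le4^L$, $v(K)\lesssim2^{i(d+1/2)}$, $\|\nabla K\|_1\lesssim2^i$ and $\|e_K\|_r\lesssim2^{-i\sigma}$. So $f$ lies in a class $\mathcal A^s_{r,\infty}$ with $s/\nu=\sigma/(d+\frac12)$. For $p<p_*$ the exponent is $\theta=\sigma/(2\sigma+2d+1)$ in every dimension, although $\widehat g$ was not designed for ridge functions.

**Remark 1.3** The factor $\sqrt{\ln n}$ in Theorem 1.3(i) is necessary for every $p$, by the last step of Section 3.

The bound on $\|K\|_1$ cannot be dropped either. Take $D=1$, $p=\infty$ and $t=\lfloor n^{1/(8d+8)}\rfloor$. Split the integers in $[t^2,2t^2)$ into $t$ equal blocks. Let $S$ contain one uniformly chosen integer from each block, independently, and put $f_S=1+n^{-1/2}\sum_{k\in S}\cos2\pi kx$.

The likelihood ratio of this mixture to $f=1$ has second moment at most $(1+(\sqrt e-1)/t)^t<2$, so no test separates the two consistently. Also $\|\partial(f_S-1)\|_\infty\sim t^{2d+1}/\sqrt n$. Yet $K=1+2\sum_{k\in S}\cos2\pi kx$ has no bias at $f_S$ or at $1$, and $v(K)\sim t^{2d+1/2}$. An unrestricted oracle inequality would therefore lose a factor of order at least $\sqrt{t/\ln n}$.

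**Remark 1.4** Theorem 1.2 bounds the size of the set where the error is large, but not its location. It does not contain the pointwise statements of [3]. As in [3], the bound $M$ is known. The constants are large, and (1.3) is an exhaustive search, so we make no computational claim.

**Remark 1.5** Several ingredients are borrowed.

- Rule (1.3) is the comparison of [9, 10], applied to $\Psi_u$ in place of a norm. Rule (1.4) is Lepski's rule [18]. Integration over level sets follows [3, 11].
- Convolving a filter with itself is an idea used in [14, 16].
- Sampling at several accuracies is Maurey's method, as used for restricted isometries in [15, 20].
- Additive energies of large spectra were studied in [22]. Freiman-type structure was used to reduce a union bound in [12].
- Lemma 2.3 is in the spirit of [4], and Proposition 2.3 uses a change of measure as in [2].

## 2 Some Lemmas and Propositions

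We need two results from additive combinatorics. In both, the sets are finite nonempty subsets of an abelian group.

**Asymmetric Balog–Szemerédi–Gowers theorem** [23, Theorem 2.35]. *For each $\eta>0$ there is $C_\eta$ with the following property. Suppose that $\|1_Y*1_S\|_2^2\ge2\beta|Y||S|^2$ and $|Y|\le L|S|$, where $0<\beta\le1$ and $L\ge10$. Put $\Xi=C_\eta\beta^{-C_\eta}L^\eta$. Then there are a set $H$ and a point $x$ with*
$$|H+H|\le\Xi|H|,\qquad |H|\le\Xi|Y|,\qquad |S\cap(x+H)|\ge|S|/\Xi .$$

In [23], $H$ is a $\Xi$-approximate group, and a nonempty part of $Y$ is covered by at most $\Xi|Y|/|H|$ translates of $H$. This gives the first two inequalities.

**Freiman's theorem** (Green and Ruzsa [13]). *If $|H+H|\le\Xi|H|$, then $H$ is contained in the sum of a subgroup and a progression $\{x_0+\sum_{i\le k}l_ix_i:0\le l_i<L_i\}$ of rank $k\le C\Xi^5$. This sum has at most $e^{C\Xi^5}|H|$ elements, and $C$ is absolute.*

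In Lemmas 2.1–2.2 and Proposition 2.1, $K$ is any kernel with spectrum in $Q$ and $\|K\|_1\le\frac12$. We write
$$\rho:=\|K\|_2,\qquad\Lambda(\epsilon):=\{k:|c_k(K)|\ge\epsilon\}.$$
By Parseval's identity, $|\Lambda(\epsilon)|\le\rho^2\epsilon^{-2}$.

**Lemma 2.1** *There is an absolute constant $c_0\in(0,\frac14]$ with the following property. For each $t\ge1$ there is a family of at most $n^{Ct}$ subsets of $Q$, independent of $K$, which contains a set $G$ with*
$$|G|\le\rho^2e^{C\sqrt t},\qquad|\Lambda(t^{-c_0})\setminus G|\le t^{-4}\rho^2 .$$

*Proof* Let $c_0=1/(J+1)$, where the integer $J\ge3$ is chosen below, and let $\epsilon=t^{-c_0}$. Take a prime $\mathfrak p\in(|Q|,2|Q|]$. The homomorphism $k\mapsto\sum_ik_i(2N+1)^{i-1}$ from $\mathbb Z^D$ to $\mathbb Z_{\mathfrak p}$ is injective on $Q$. We identify $Q$ with its image.

Consider any $S\subset\Lambda(\epsilon)$ with $|S|>t^{-4}\rho^2$. Put $\mu=1_S/|S|$ and
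$$F(x)=\frac1{|S|}\sum_{k\in S}\frac{c_k(K)}{|c_k(K)|}e^{2\pi ik\cdot x}.$$
Then $\int K\overline F\ge\epsilon$. By Hölder's inequality and Parseval's identity,
$$\epsilon^j\le\int|K||F|^j\le\rho\|F^j\|_2\le\rho\|\mu^{*j}\|_2\qquad(j\ge1).\tag{2.1}$$
This holds first with convolution in $\mathbb Z^D$. It remains true in $\mathbb Z_{\mathfrak p}$, because merging nonnegative masses increases the $l^2$-norm. From now on we work in $\mathbb Z_{\mathfrak p}$.

We have $\|\mu\|_2\le t^2/\rho$ and $\|\mu^{*(J+1)}\|_2\ge1/(t\rho)$. Hence for some $1\le j\le J$, the function $h=\mu^{*j}$ satisfies
$$\|h*\mu\|_2\ge\alpha\|h\|_2,\qquad\alpha:=t^{-3/J}.$$
Moreover $\|h\|_1=1$, $\|h\|_\infty\le t^4\rho^{-2}$, and $\|h\|_2^2\ge t^{-2}\rho^{-2}$ by (2.1).

Put $h_0=\alpha^2\|h\|_2^2/4$, so that $h_0\ge t^{-4}\rho^{-2}/4$. The function $h1_{\{h<h_0\}}$ has $l^2$-norm at most $\alpha\|h\|_2/2$. The rest of $h$ is carried by at most $l_t:=8\log_2t+3$ sets of the form $\{2^ih_0\le h<2^{i+1}h_0\}$. One of them, $Y$, satisfies $\|(h1_Y)*\mu\|_2\ge\alpha\|h\|_2/(2l_t)$. Since $h$ varies by a factor of at most two on $Y$,
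$$\|1_Y*1_S\|_2^2\ge\frac{\alpha^2}{16l_t^2}|Y||S|^2,\qquad|Y|\le h_0^{-1}\le4t^4\rho^2\le10t^8|S| .$$

Apply the Balog–Szemerédi–Gowers theorem with $\eta=1/200$. It gives
$$\Xi=C_\eta\,(32\,l_t^2\,t^{6/J})^{C_\eta}(10t^8)^{1/200}.$$
Choose the absolute constant $J$ so large that $\Xi\le Ct^{1/20}$ for all $t\ge1$.

Now apply Freiman's theorem. The only nonzero subgroup of $\mathbb Z_{\mathfrak p}$ is itself a progression of rank one. We obtain a progression of rank at most $Ct^{1/4}$ and size at most $\rho^2e^{Ct^{1/4}}$ that contains at least $|S|/\Xi$ points of $S$.

Start with $S=\Lambda(\epsilon)$, which has at most $t\rho^2$ points. Remove such progressions until at most $t^{-4}\rho^2$ points remain. This takes at most $1+5\Xi\ln t\le Ct^{1/4}$ steps. Let $G$ be the union of the removed progressions, intersected with $Q$. There are at most $\mathfrak p^{2k+1}$ progressions of rank $k$, so there are at most $\mathfrak p^{C\sqrt t}\le n^{Ct}$ possible sets $G$. □

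We next represent $K$ by sampling. Let $\mathbb G$ be the grid in $\mathbb T^D$ of mesh $1/(10DN)$. For $k\in Q$,
$$c_k(K)=|\mathbb G|^{-1}\sum_{y\in\mathbb G}K(y)e^{-2\pi ik\cdot y}.$$
Bernstein's inequality for trigonometric polynomials, applied in each variable, gives
$$|\mathbb G|^{-1}\sum_{y\in\mathbb G}|K(y)|\le\Big(1+\frac{2\pi}{10D}\Big)^D\|K\|_1\le1 .$$
Hence there is a random pair $(Z,Y)\in\{-1,0,1\}\times\mathbb G$ with $\mathbb E'Ze^{-2\pi ik\cdot Y}=c_k(K)$ for all $k\in Q$. The prime marks auxiliary randomness, unrelated to the data.

Let $\chi_t(k)$ be the average of $Ze^{-2\pi ik\cdot Y}$ over $t$ independent copies of the pair. The function $\chi_t$ belongs to a set of at most $n^{Ct}$ functions, and this set is independent of $K$. We have $|\chi_t|\le1$ and, by a variance bound and Hoeffding's inequality,
$$\mathbb E'|\chi_t(k)-c_k(K)|\le t^{-1/2},\qquad\mathbb P'\{|\chi_t(k)-c_k(K)|\ge\epsilon\}\le4e^{-t\epsilon^2/4}.\tag{2.2}$$

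**Lemma 2.2** *For each $t\ge1$ there is a family of at most $n^{Ct}$ subsets of $Q$, independent of $K$, which contains a set $\Gamma$ with*
$$|\Gamma|\le10\rho^2t^{2c_0},\qquad|\Lambda(t^{-c_0})\setminus\Gamma|\le2t^{-4}\rho^2 .$$

*Proof* Take $G$ from Lemma 2.1. Put $\epsilon=t^{-c_0}$ and $t'=\lceil C't\rceil$. Call $k\in G$ bad if $|\chi_{t'}(k)-c_k(K)|\ge\epsilon/3$. Since $\epsilon^2\ge t^{-1/2}$, the expected number of bad points is at most $4|G|e^{-C'\sqrt t/36}$. For large $C'$ this is at most $t^{-4}\rho^2$.

Fix a realization with at most $t^{-4}\rho^2$ bad points, and let $\Gamma=\{k\in G:|\chi_{t'}(k)|\ge2\epsilon/3\}$. Apart from bad points, $\Gamma$ contains $G\cap\Lambda(\epsilon)$ and is contained in $\Lambda(\epsilon/3)$. This gives both bounds. The count follows because $\Gamma$ is determined by $G$ and $\chi_{t'}$. □

Write $\|H\|_W:=\sum_k|c_k(H)|$. The next proposition expresses a convolution power exactly through averages of functions from small families.

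**Proposition 2.1** *There are an absolute integer $m_0$ and families $\mathcal D_a$, $a=0,1,\dots$, of real trigonometric polynomials, independent of $K$, such that:*

(i) *$|\mathcal D_a|\le n^{C2^a}$, and $\sup_k|c_k(H)|\le1$ for all $H\in\mathcal D_a$;*

(ii) *$K^{*m_0}$ is a finite sum $\sum_a\mathbb E'H_a$, where $H_a$ is a random element of $\mathcal D_a$ and $\mathbb E'\|H_a\|_W\lesssim16^{-a}\rho^2$.*

*Proof* Take $m_0\ge2+4/c_0$. Let $\Gamma_a$ be the set from Lemma 2.2 with $t=2^a$. Put $\epsilon_a=2^{-ac_0}$ and $\Theta_a=\Gamma_a\setminus\bigcup_{a'<a}\Gamma_{a'}$.

For large $a$, the set $\Lambda(\epsilon_a)$ is the whole spectrum of $K$ and $2\cdot16^{-a}\rho^2<1$. So the disjoint sets $\Theta_a\subset Q$ cover the spectrum, and only finitely many of them are nonempty.

Using independent copies $\chi^{(l)}$ of $\chi_{2^a}$, define $H_a$ by
$$c_k(H_a)=1_{\Theta_a}(k)\prod_{l=1}^{m_0}\chi^{(l)}(k).$$
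Independence gives $\sum_a\mathbb E'H_a=K^{*m_0}$. The function $H_a$ is determined by $\Gamma_0,\dots,\Gamma_a$ and the $\chi^{(l)}$, which proves (i).

We have $\|H_0\|_W\le|\Gamma_0|\le10\rho^2$. For $a\ge1$, at most $32\cdot16^{-a}\rho^2$ points of $\Theta_a$ lie in $\Lambda(\epsilon_{a-1})$. At its other points, (2.2) gives
$$\mathbb E'|\chi^{(l)}(k)|\le\epsilon_{a-1}+2^{-a/2}\le3\epsilon_a.$$
Therefore
$$\mathbb E'\|H_a\|_W\le32\cdot16^{-a}\rho^2+10\rho^2\epsilon_a^{-2}(3\epsilon_a)^{m_0}\lesssim16^{-a}\rho^2 .$$
Finally replace each $H_a$ by its real part. This preserves all the assertions, because $K$ is real. □

Let $\xi:=n^{-1}\sum_i\delta_{X_i}-f\,dx$.

**Talagrand's inequality** [1]. *Let $Z=\sup_h|\int h\,d\xi|$, taken over a countable class of functions with $\|h\|_\infty\le U$ and $\mathbb Eh^2(X_1)\le\sigma^2$. With probability at least $1-e^{-x}$,*
$$Z\le C\big(\mathbb EZ+\sigma\sqrt{x/n}+Ux/n\big).$$

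**Proposition 2.2** *Let $\|f\|_\infty\le M$ and fix $A'$. The following holds with probability at least $1-n^{-\kappa}$. For all integers $4\le\ell\le\ln n$ and all kernels $K$ with spectrum in $Q$, $\|K\|_1\le A'$ and $\rho:=\|K\|_2\le A'/\varepsilon_n$,*
$$\|K^{*m_0}*\xi\|_\ell\lesssim\rho\sqrt{\ell/n}+\rho^{1-2/\ell}\varepsilon_n .$$
*The constant does not depend on $\ell$.*

*Proof* Fix $H\in\mathcal D_a$ and put $y=\|H\|_W$. Then $\|H\|_\infty\le y$ and $\|H\|_2^2\le y$, so $\|H\|_\ell\le y^{1-1/\ell}$. The moment form of Bernstein's inequality, applied at each point, gives
$$\mathbb E\|H*\xi\|_\ell\lesssim\sqrt{\ell y/n}+\ell y/n .$$

By duality, $\|H*\xi\|_\ell$ is the supremum of $|\int h\,d\xi|$ over $h=H(-\,\cdot)*\phi$, where $\phi$ runs through a countable dense subset of the unit ball of $L^{\ell'}$. These functions satisfy $\|h\|_\infty\le y^{1-1/\ell}$. Convolution with $H$ has norm at most $1$ on $L^2$, and at most $y^{1/2}$ from $L^1$ to $L^2$. By interpolation, $\|h\|_2\le y^{1/2-1/\ell}$.

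Apply Talagrand's inequality with $x=C2^a\ln n$, and take a union bound over $a$, $H$ and $\ell$. With probability at least $1-n^{-\kappa}$, for all of them,
$$\|H*\xi\|_\ell\lesssim\sqrt{\ell y/n}+\ell y/n+2^{a/2}y^{1/2-1/\ell}\varepsilon_n+2^ay^{1-1/\ell}\varepsilon_n^2 .$$

The right side is concave and increasing in $y$. Apply Proposition 2.1 to $K/(2A')$ and use Jensen's inequality. Since $\ell\ge4$, the sums over $a$ converge uniformly in $\ell$. We obtain
$$\|K^{*m_0}*\xi\|_\ell\lesssim\rho\sqrt{\ell/n}+\rho^2\ell/n+\rho^{1-2/\ell}\varepsilon_n+\rho^{2-2/\ell}\varepsilon_n^2 .$$
Because $\rho\sqrt{\ell/n}\le\rho\varepsilon_n\le A'$, the second and fourth terms are absorbed by the first and third. □

To treat derivatives, fix smooth even real functions $\varphi,\psi$ on $\mathbb R^D$ with compact supports that avoid the origin. Choose them so that $\sum_{j\ge0}\varphi(2^{-j}k)=1$ for $|k|\ge1$, and $\psi=1$ on the support of $\varphi$. Define $\Delta_jK$ by $c_k(\Delta_jK)=\psi(2^{-j}k)c_k(K)$.

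**Lemma 2.3** *If $d\ge1$, then every real trigonometric polynomial $K$ satisfies*
$$\sum_{j\ge0}2^{jd}\|\Delta_jK*\Delta_jK\|_2\lesssim\|K\|_1\,v_0,\qquad v_0^2:=\sum_k|k|^{2d}|c_k(K)|^2 .$$

*Proof* We may assume $\|K\|_1=1$ and $v_0>0$. We first show that, for any $y>0$ and $y_j=4^{-jd}y$,
$$\sum_jy_j\,|\{|\Delta_jK|>y_j\}|\lesssim1 .\tag{2.3}$$

Let $m_\varrho(x)$ be the mean of $|K|$ over the ball $B(x,\varrho)\subset\mathbb T^D$. The decay of the kernel of $\Delta_j$ gives
$$|\Delta_jK|\lesssim\sum_{i\ge0}4^{-i}m_{2^{i-j}}\lesssim\sup_{i\ge0}2^{-i}m_{2^{i-j}} .$$
Hence the set in (2.3) is contained in $\bigcup_iE_{ij}$, where $E_{ij}=\{m_{2^{i-j}}>c2^iy_j\}$.

Fix $i$. For $j=0,1,\dots$ in turn, select a maximal disjoint family of balls $B(x,2^{i-j})$, $x\in E_{ij}$, that avoid all balls selected earlier. Let $j(B)$ be the stage at which $B$ is selected. The doubles of the balls with $j(B)\le j$ cover $E_{ij}$. Since $y_j$ decreases geometrically,
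$$\sum_jy_j|E_{ij}|\lesssim\sum_By_{j(B)}|B|\lesssim2^{-i}\sum_B\int_B|K|\le2^{-i}.$$
Summing over $i$ proves (2.3).

Now take $y=v_0^2$ and put $a_j=\|\Delta_jK\|_2/\sqrt{y_j}$, so that $\sum_ja_j^2\lesssim1$. Let $F_{j0}$ be the restriction of $\Delta_jK$ to $\{|\Delta_jK|>y_j\}$. For $l\ge1$, let $F_{jl}$ be its restriction to $\{2^{-l}y_j<|\Delta_jK|\le2^{1-l}y_j\}$.

Put $\alpha_{jl}=\|F_{jl}\|_1$. Then $\alpha_{j0}\le a_j^2$. For $l\ge1$, (2.3) with $2^{-l}y$ in place of $y$ gives $\sum_j\alpha_{jl}\lesssim1$.

Young's inequality gives $\|\Delta_jK*F_{j0}\|_2\le\sqrt{y_j}\,a_j^3$. For $l\ge1$ we apply it in both orders, using $\|\Delta_jK\|_1\lesssim1$:
$$\|\Delta_jK*F_{jl}\|_2\lesssim\sqrt{y_j}\min\{a_j\alpha_{jl},\,2^{-l/2}\alpha_{jl}^{1/2}\}\le\sqrt{y_j}\,2^{-l/4}(a_j^2)^{1/4}\alpha_{jl}^{3/4}.$$
Since $2^{jd}\sqrt{y_j}=v_0$, Hölder's inequality in $j$ and summation over $l$ finish the proof. □

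**Lemma 2.4** *Let $f\in\mathcal F(M)$. For every $K\in\mathcal K_n$ there are $K'\in\mathcal H$ and a signed measure $\mu$ of total variation at most $2$ such that*
$$\|e_{K'}-\mu*e_K\|_\infty\le M/n,\qquad\tau_\ell(K')\le2\tau_\ell(K)\quad(\ell\ge4).$$

*Proof* Let $F$ be the product Fejér kernel of degree $N$, and put $T=K-F*K$. Then $\|T\|_1\lesssim n^b\ln N/N$, so $\|T\|_1\le\frac12$ for large $n$. Define
$$\mu=\delta+\sum_{i\ge1}T^{*i},\qquad K''=\mu*F*K .$$
Then $\delta-K''=\mu*(\delta-K)$, and therefore $e_{K''}=\mu*e_K$. Also $\|K''\|_1\le2A$, $|c_k(K'')|\le2|c_k(K)|$, and the spectrum of $K''$ lies in $Q$.

Obtain $K'$ by rounding the real and imaginary parts of the coefficients of $K''$ towards zero, to multiples of $(2n|Q|)^{-1}$. Then $\|K'-K''\|_\infty\le1/n$, $v(K')\le2v(K)$ and $w(K')\le w(K)$. Both assertions follow. □

The last proposition supplies the lower bounds. Let $I_0=[0,\frac18)^D$.

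**Proposition 2.3** *Let $\mathcal J$ be a finite set of sufficiently large integers, and let $z\ge1$. For $j\in\mathcal J$, put $h_j=z2^{j\nu}/\sqrt n$, and let $G_j\in[1,2^{jD}|I_0|]$ be a power of two. Suppose that*
$$h_j\lesssim1,\qquad z^2\lesssim\ln(2G_j),\qquad\|(2^{js}h_jG_j^{-1/r})_{j\in\mathcal J}\|_{l^q}\lesssim1 .$$
*Then*
$$\inf_{\bar g}\sup_{f\in\mathcal B^s_{r,q}(R)}\mathbb E\|\bar g-g\|_p^p\gtrsim\sum_{j\in\mathcal J}h_j^p/G_j .$$

*Proof* Fix $\phi\in C_c^\infty(\mathbb R^D)$ with $\int\phi=0$ and $\partial\phi=1$ on $[0,1]^D$. For a dyadic cube $I=2^{-j}(k+[0,1)^D)\subset I_0$, put
$$\phi_I(x)=\epsilon h_j2^{-jd}\phi(2^jx-k),$$
where $\epsilon$ is a small constant.

At each level $j\in\mathcal J$, split these cubes into groups of size $G_j$. Independently in each group, choose no cube with probability $\frac12$, and otherwise choose one cube uniformly. Let $S$ be the set of chosen cubes, $\Pi$ its law, and $f_S=1+\sum_{I\in S}\phi_I$.

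The supports at one level have bounded overlap, so
$$\|f_S-1\|_\infty\vee\|\partial(f_S-1)\|_\infty\lesssim\epsilon\sum_jh_j\lesssim\epsilon.$$
The standard estimate for sums of smooth atoms gives
$$\|f_S-1\|_{B^{s+d}_{r,q}}\lesssim\epsilon\|(2^{js}h_jG_j^{-1/r})_j\|_{l^q}\lesssim\epsilon.$$
Thus $f_S\ge\frac12$ and $f_S\in\mathcal B^s_{r,q}(R)$.

Fix $x\in I_0$ and $j\in\mathcal J$, and let $I$ be the cube of level $j$ containing $x$. The sets $S$ that contain no cube from the group of $I$ have total mass $\frac12$. For such $S$ put $S'=S\cup\{I\}$, so that $\Pi(S')=\Pi(S)/G_j$. Since $\int\phi_I^2/f_S\le C\epsilon^2z^2/n$, the Cauchy–Schwarz inequality gives, for every event $E$,
$$\mathbb P_{S'}(E)^2\le e^{C\epsilon^2z^2}\mathbb P_S(E)\le2G_j\,\mathbb P_S(E).$$

Take $E=\{|\bar g(x)-\partial f_S(x)|\ge\epsilon h_j/2\}$. Then either $\mathbb P_S(E)\ge1/(8G_j)$ or $\mathbb P_{S'}(E^c)\ge\frac12$. On $E^c$, the error under $S'$ exceeds $\epsilon h_j/2$.

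Summing over the pairs $(S,S')$, we find that under the prior the error at $x$ is at least $\epsilon h_j/2$ with probability at least $1/(16G_j)$. This holds for every $j\in\mathcal J$, and the $h_j$ grow geometrically. So the $p$-th moment of the error at $x$ is $\gtrsim\sum_jh_j^p/G_j$. Integrate over $I_0$. □

The same proof works with the base density $1$ replaced by a fixed smooth density that is positive on $(-\frac14,\frac14)^D$ and zero elsewhere, provided that its norms are strictly below the radii of the class. This justifies the transfer in Remark 1.1.

## 3 Proofs of Theorems 1.1–1.4

**Proof of Theorem 1.1** Put $m=2m_0$, and let $\Omega$ be the event of Proposition 2.2 for a sufficiently large $A'$. Let $K\in\mathcal H$, $v=v(K)$, $w=w(K)$ and $4\le\ell\le\ln n$. We claim that
$$\|\zeta_K\|_\ell\lesssim v\sqrt{\ell/n}+v^{1-2/\ell}w^{2/\ell}\varepsilon_n .\tag{3.1}$$
For $d=0$ this is Proposition 2.2 applied to $K*K$.

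For $d\ge1$, let $\Phi_j$ have Fourier coefficients $\varphi(2^{-j}k)$, so that $\|\partial\Phi_j\|_1\lesssim2^{jd}$. Put $L_j=\Delta_jK*\Delta_jK$ and $\rho_j=\|L_j\|_2$. Then
$$\zeta_K=\sum_j\partial\Phi_j*L_j^{*m_0}*\xi ,$$
and only indices with $2^{jd}\lesssim w$ contribute. We have $\|L_j\|_1\lesssim1$, and Lemma 2.3 gives $\sum_j2^{jd}\rho_j\lesssim v$. Hence Proposition 2.2 applies to each $L_j$. By Hölder's inequality over the contributing indices,
$$\sum_j2^{jd}\rho_j^{1-2/\ell}\le\Big(\sum_j2^{jd}\rho_j\Big)^{1-2/\ell}\Big(\sum_j2^{jd}\Big)^{2/\ell}\lesssim v^{1-2/\ell}w^{2/\ell}.$$
This proves (3.1).

Now take $\ell=\lfloor\ln n\rfloor$. Then $(w/v)^{2/\ell}\le N^{2d/\ell}\lesssim1$. Nikol'skii's inequality gives
$$\|\zeta_K\|_\infty\lesssim N^{D/\ell}\|\zeta_K\|_\ell\lesssim v\varepsilon_n.$$
This bounds every $L^\ell$-norm as well. Since $\tau_\ell(K)=v\varepsilon_n$ for $\ell>\ln n$, the theorem follows from this bound and (3.1). □

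**Proof of Theorem 1.2** Convexity of $(|t|-1)_+$ gives
$$\Psi_{u_1+u_2}(h_1+h_2)\le\Psi_{u_1}(h_1)+\Psi_{u_2}(h_2),\qquad\Psi_{au}(\mu*h)\le\Psi_u(h)\ \text{ if }\|\mu\|\le a.\tag{3.2}$$
Also $|\{|h|>2u\}|\le\Psi_u(h)$. The quantity $\mathfrak M_u(K):=\Psi_u(e_K)+\pi_u(K)$ is nonincreasing in $u$ and satisfies $\mathfrak M_{2u}\le\mathfrak M_u/2$.

Work on $\Omega$, and let $K,L\in\mathcal H$. Since $(t-1)_+\le t^\ell$ for $t\ge0$, Theorem 1.1 gives $\Psi_{\lambda u}(\zeta_L)\le\pi_u(L)$. Next,
$$K^{*m}*g-g=(\delta+K+\dots+K^{*(m-1)})*e_K ,$$
$$K^{*m}*\widehat g_L-\widehat g_L=L^{*m}*(K^{*m}*g-g)+(K^{*m}-\delta)*\zeta_L .$$
By (3.2) and the choice of $\gamma$,
$$\widehat R_u(K)\le\Psi_u(e_K),\qquad\Psi_{\gamma u}(\widehat g_K-g)\le\mathfrak M_u(K).$$

Take $u\in\mathcal U$ and $L=\widehat K_u$. Since $K^{*m}*\widehat g_L=L^{*m}*\widehat g_K$,
$$\widetilde g_u-g=(\widehat g_L-K^{*m}*\widehat g_L)+(L^{*m}*\widehat g_K-\widehat g_K)+(\widehat g_K-g).$$
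Using (3.2) and then the minimality in (1.3), we get
$$\Psi_{3\gamma u}(\widetilde g_u-g)\le\widehat R_u(K)+\pi_u(L)+\widehat R_u(L)+\pi_u(K)+\mathfrak M_u(K)\le3\mathfrak M_u(K).$$

Consequently the set $\bigcup_{u'\in\mathcal U,\,u'\ge u}\{|\widetilde g_{u'}-g|>6\gamma u'\}$ has measure at most $6\mathfrak M_u(K)$. Outside it, $u$ passes the test in (1.4), so $\widehat u(x)\le u$ and $|\widetilde g_{\widehat u(x)}(x)-g(x)|\le18\gamma u$. Projection onto $[-M,M]$ does not increase the error. Hence
$$|\{|\widehat g-g|>18\gamma u\}|\le6\mathfrak M_u(K)\qquad(u\in\mathcal U,\ K\in\mathcal H).\tag{3.3}$$

Finally let $K\in\mathcal K_n$, and put $C_0=108\gamma\vee12M$. If $n^{-1/2}\le u\le\frac16$, then Lemma 2.4 and (3.2) give $\mathfrak M_{3u}(K')\le\mathfrak M_u(K)$. Apply (3.3) to $K'$ at a point of $\mathcal U\cap[3u,6u]$. If $u<n^{-1/2}$, then $\pi_u(K)\ge1$ and there is nothing to prove. If $u>\frac16$, the set in the theorem is null. □

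**Proof of Theorem 1.3** For $1<p<\ell$,
$$\int_0^\infty u^{p-1}\Psi_u(e_K)\,du=\frac{\|e_K\|_p^p}{p(p-1)},\qquad\int_0^\infty u^{p-1}(1\wedge\pi_u(K))\,du\lesssim\tau_\ell(K)^p .$$
Integrating Theorem 1.2 gives $\|\widehat g-g\|_p\lesssim\|e_K\|_p+\tau_\ell(K)$ for $K\in\mathcal K_n$. Taking instead any $u>\|e_K\|_\infty\vee v(K)\varepsilon_n$ gives, for every $d\ge0$,
$$\|\widehat g-g\|_\infty\lesssim\|e_K\|_\infty+v(K)\varepsilon_n .\tag{3.4}$$

If $d\ge1$, $\|K\|_1\le A$ and $K\notin\mathcal K_n$, then $v(K)\varepsilon_n>1$, while the error is at most $2M$. This proves (i). For (ii), use $w=1$ and $\sqrt{\ln n}\,v^{1-2/\ell}\le v+(\ln n)^{\ell/4}$. □

**Proof of Theorem 1.4** Put $u_j=2^{j\nu}\varepsilon_n$. Let $j_0$, $j_1$ and $j_*$ be the largest integers such that, respectively,
$$u_{j_0}\le2^{-j_0s},\qquad u_{j_1}\le2^{-j_1(s-D/r)_+},\qquad2^{j_*\nu}/\sqrt n\le2^{-j_*s}.$$
Then $j_0\le j_1$, and each inequality is an equality up to a constant factor.

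*Upper bounds.* The complement of $\Omega$ contributes at most $(2M)^pn^{-\kappa}\lesssim\psi_n$, so we work on $\Omega$. By (1.1) and (1.2), for each $f\in\mathcal C$ there are kernels $K_j$, admissible in (1.1), with
$$\|e_{K_j}\|_r\le a_j2^{-js},\qquad\|(a_j)\|_{l^q}\lesssim1.$$
They belong to $\mathcal K_n$ whenever $u_j\le1$.

We first show that
$$\|\widehat g-g\|_\infty\lesssim u_{j_1}.\tag{3.5}$$
If $s\le D/r$, then $u_{j_1}\sim1$ and this is clear. Let $s>D/r$. Splitting the Fourier series at $|k|=2^j$ gives
$$\|K_j\|_2^2\lesssim2^{jD}+4^{-jd}4^{j\nu}\lesssim2^{jD}.$$
So $T_j=K_j*K_j$ satisfies $\|T_j\|_1\lesssim1$ and $\|T_j\|_\infty\lesssim2^{jD}$, and hence $\|T_j\|_{r'}\lesssim2^{jD/r}$. Also $\|g-T_j*g\|_r\lesssim2^{-js}$. The identity
$$T_{j+1}*g-T_j*g=T_{j+1}*(g-T_j*g)-T_j*(g-T_{j+1}*g)$$
and telescoping give $\|g-T_j*g\|_\infty\lesssim2^{-j(s-D/r)}$. Since
$$e_{K_j}=(K_j-\delta)*(g-T_j*g)+T_j*e_{K_j},$$
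the same bound holds for $\|e_{K_j}\|_\infty$. Now (3.4) with $K_{j_1}$ proves (3.5).

If $r=\infty$, then $j_0=j_1$, and (3.5) gives the bound $(\ln n/n)^{\theta p}$. If $r<\infty$, Theorem 1.2 with $u=2u_j$ gives
$$|\{|\widehat g-g|>2C_0u_j\}|\lesssim(a_j2^{-js}/u_j)^r\qquad(j_0\le j\le j_1).$$
Together with (3.5), this yields
$$\|\widehat g-g\|_p^p\lesssim u_{j_0}^p+\varepsilon_n^{p-r}\sum_{j=j_0}^{j_1}a_j^r\,2^{j\nu(p-p_*)} .$$
There are three cases.

- If $p<p_*$, the right side is $\lesssim u_{j_0}^p\sim(\ln n/n)^{\theta p}$.
- If $p>p_*$, it is $\lesssim u_{j_1}^{p-r}2^{-j_1sr}\sim(\ln n/n)^{\theta p}$.
- If $p=p_*$, then $\varepsilon_n^{p-r}=(\ln n/n)^{\theta p}$, and Hölder's inequality gives $\sum_{j\le j_1}a_j^r\lesssim(\ln n)^{(1-r/q)_+}$.

*Removing the logarithm.* Let $p<p_*$, and suppose that $d=0$ or $\mathcal C=\mathcal B^s_{r,q}(R)$. Then we may take $w(K_j)\le2^{jd}$. If $r=\infty$, replace it by a finite value for which $p<p_*$ still holds.

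Since $\nu p<r(s+\nu)$, we can choose $\beta>\nu$ with $\beta p<r(s+\beta)$. Then choose $\ell\ge4$ with $\ell(\beta-\nu)>\beta p$. For $j\ge j_*$,
$$\tau_\ell(K_j)\le\frac{2^{j\nu}}{\sqrt n}\big(\sqrt\ell+\sqrt{\ln n}\,2^{-jD/\ell}\big)\lesssim\frac{2^{j\nu}}{\sqrt n}.$$

Put $\delta_n=2^{-j_*s}\sim n^{-\theta}$, and consider the integers $i\ge0$ with $\delta_n2^{i\beta}\le1$. For these, $u_{j_*+i}\le\sqrt{\ln n}\,\delta_n^{1-\nu/\beta}\le1$, so $K_{j_*+i}\in\mathcal K_n$. Theorem 1.2 gives
$$|\{|\widehat g-g|>C_0\delta_n2^{i\beta}\}|\lesssim2^{-ir(s+\beta)}+2^{-i\ell(\beta-\nu)} .$$
Multiply by $\delta_n^p2^{i\beta p}$ and sum over $i$. Since $|\widehat g-g|\le2M$, this yields $\|\widehat g-g\|_p^p\lesssim\delta_n^p$.

*Lower bounds for both classes.* By (1.2), Proposition 2.3 applies to either class. We use it three times.

1. Take $\mathcal J=\{j_*\}$, $z=1$ and $G_{j_*}=1$. This gives $n^{-\theta p}$ for $p<p_*$.

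2. For $p\ge p_*$, take $\mathcal J=\{j_1\}$, $z=\sqrt{\ln n}$ and $G_{j_1}\sim(2^{j_1s}u_{j_1})^r\sim2^{j_1(sr\wedge D)}$, with a constant small enough that $G_{j_1}\le2^{j_1D}|I_0|$. This gives $u_{j_1}^{p-r}2^{-j_1sr}\sim(\ln n/n)^{\theta p}$.

3. For $p=p_*$ and $q>r$, we have $j_1-j_0\sim\ln n$. Let $\mathcal J$ be the integers in the middle third of $[j_0,j_1]$. Take $z=\sqrt{\ln n}$ and $G_j\sim(2^{js}u_j)^r(\ln n)^{r/q}$. On $\mathcal J$, for some $c>0$,
$$2^{js}u_j\sim2^{(j-j_0)(s+\nu)}\ge n^c,\qquad2^{j(s-D/r)}u_j\le2^{-(j_1-j)\nu}\le n^{-c}.$$
So the hypotheses hold, and we obtain $|\mathcal J|\,\varepsilon_n^{p-r}(\ln n)^{-r/q}\sim\psi_n$.

*The logarithm on $\mathcal A^s_{r,q}(R)$ for $d\ge1$.* Choose an integer $\omega$ with $\omega^d\sim2^{j_0\nu}$. For $k\in\{\omega,\dots,2\omega\}^D$, put
$$f_k=1+\epsilon\,\varepsilon_n\cos(2\pi k\cdot x).$$
The kernel $K=2\cos(2\pi k\cdot x)$ reproduces $\partial f_k$, and it satisfies $\|K\|_1\le2$ and $v(K)\sim\omega^d$. Hence $E_j(f_k)_r=0$ for $j\ge j_0+C$. For the other $j$,
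$$E_j(f_k)_r\le\|\partial f_k\|_\infty\lesssim\epsilon2^{-j_0s}.$$
Thus $f_k\in\mathcal A^s_{r,q}(R)$ for small $\epsilon$.

Comparing Fourier coefficients shows that $0$ and the functions $\partial f_k$ are pairwise at $L^1$-distance $\gtrsim\epsilon u_{j_0}$. The Kullback–Leibler divergence of the sample under $f_k$ from the uniform sample is at most $\epsilon^2\ln n$, whereas $\ln\omega\gtrsim\ln n$.

For small $\epsilon$, the Fano-type bound [24, Theorem 2.5] shows that every estimator has $L^p$-error $\gtrsim u_{j_0}\sim v(K)\varepsilon_n$, with probability bounded away from zero, at one of these densities. For $p<p_*$ this gives the remaining lower bound $(\ln n/n)^{\theta p}$. It also proves the first assertion of Remark 1.3. □
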